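# Tuning Stepsizes in Games: When Convergence Is Possible and How Hard It Is to Tell

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient methods for games can diverge from an equilibrium under a common stepsize, yet converge to it once players, layers, or coordinates receive stepsizes of their own. This effect is well understood for two stepsizes. In this paper, we determine how hard it is in general to decide whether convergent stepsizes exist. We show that
i) for gradient descent-ascent in quadratic zero-sum games the problem is strongly NP-hard, and it is NP-complete when one player has a single parameter;
ii) with $n$ parameters and $k$ stepsizes it can be solved in time $n^{O(k)}$ times a polynomial in the input length, and an exponent linear in $k$ is necessary under the exponential time hypothesis; and
iii) for gradient play in quadratic games with a unique Nash equilibrium it is complete for the existential theory of the reals, and convergence can require doubly exponential stepsize ratios.
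The lower bounds also apply to per-feature stepsizes in off-policy temporal-difference learning.

## 1 Introduction

Many learning algorithms search for an equilibrium rather than a minimum. Examples are the training of generative adversarial networks, multi-agent learning, and temporal-difference (TD) learning. Near an equilibrium, which we place at the origin, their expected updates take the form
$$z_{t+1}=z_t-\operatorname{diag}(\eta)\,A\,z_t. \tag{1}$$
Here, $A\in\mathbb R^{n\times n}$ is the Jacobian of the update direction and $\eta_j>0$ is the stepsize of coordinate $j$.

In minimization, $A$ is symmetric, and small stepsizes converge if and only if $A$ is positive definite. The ratios of the stepsizes only affect the speed. In a game, the ratios can decide whether the method converges at all. For example, gradient descent-ascent (GDA) with small stepsizes on $f(x,y)=-x^2+2xy-y^2/2$ converges if and only if $\eta_y>2\eta_x$. It is therefore common to give the two players different stepsizes [Heu+17], and there is a precise theory of the equilibria that a large ratio stabilizes [JNJ20; FR20; Li+22].

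With one stepsize per layer, per agent, or per coordinate, more equilibria come within reach. This raises a basic question: *given $A$, can we tell whether some choice of stepsizes makes (1) converge?* A sufficient condition has been known since Fisher and Fuller [FF58]. To our knowledge, neither an efficient test nor a hardness result was known.

In this paper, we show that there is no efficient test unless P = NP, even for quadratic zero-sum games, and we identify the exact complexity of the general problem.

### 1.1 Contributions

Our main finding is that choosing stepsizes contains a combinatorial choice, namely which parameters should be fast and which should be slow. Our results are the following:

- First, we consider GDA with one stepsize per coordinate. We show that it is NP-hard to distinguish games in which suitable stepsizes converge at an inverse polynomial rate from games in which all stepsizes diverge. If one player has a single parameter, we characterize exactly when convergent stepsizes exist, and the problem is NP-complete.
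- Second, we consider $k$ groups of parameters, such as layers, with one stepsize per group. For fixed $k$ the problem is solvable in polynomial time. We show that the degree of this polynomial must grow linearly in $k$ under the exponential time hypothesis.
- Third, we consider general-sum games in which every loss is strongly convex in the player's own action and the Nash equilibrium is unique. We show that the problem is $\exists\mathbb R$-complete. We also construct games whose equilibrium can be learned, but only with doubly exponential stepsize ratios and only doubly exponentially slowly.

Finally, we transfer these results to off-policy TD learning with linear features.

### 1.2 Related works

A first line of works studies the limit points of GDA. Daskalakis and Panageas [DP18] showed that they need not be local Nash equilibria. Jin et al. [JNJ20] showed that, as the ratio of the two stepsizes tends to infinity, the stable points are the local minimax points, up to degenerate cases. Fiez and Ratliff [FR20] showed that a finite ratio suffices, and Li et al. [Li+22] determined its order. These results concern two stepsizes.

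In general-sum games, gradient play can avoid Nash equilibria [MRS20]. Chasnov et al. [Cha+19] give rates for non-uniform stepsizes that are assumed to satisfy a stability condition, and [Cha+20] describes the effect of stepsizes for two players with scalar actions. Off-policy TD learning can diverge as well [Bai95], and per-feature stepsizes for TD learning have been studied empirically [Kea+18].

In matrix theory, our problem is stabilization by a positive diagonal matrix. A nested chain of positive principal minors is sufficient [FF58; Bal70]. Whether *every* positive diagonal matrix is stabilizing is a different question, known as D-stability [Kus19], which also arises in TD learning [BWZ26]. A matrix that is not D-stable may or may not admit convergent stepsizes.

The closest hardness results are in control theory. Blondel and Tsitsiklis [BT97] proved NP-hardness of stabilization with bounded feedback gains. Recent works treat unconstrained static output feedback [Löf26; Ahm+26; Liu26]. There, the reduction fixes a system $A+BKC$ and only $K$ is free. In (1), every row is multiplied by a free positive number, so a reduction cannot fix the time scale of any coordinate.

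Our proofs borrow several ideas. Lemma 1 is the classical winding criterion of Mikhailov and Nyquist, and Lemma 2 is a quantitative block version of the Fisher–Fuller theorem. Theorem 2 passes through $k$-SUM, whose hardness under the exponential time hypothesis is due to Pătraşcu and Williams [PW10]. Toker and Özbay [TÖ98] encoded hard problems in complex gains of modulus one. The squaring chain in Appendix E adapts a device of Schaefer and Štefankovič [SŠ24, Lemma 2.7].

## 2 Stepsizes for gradient descent-ascent

We begin with zero-sum games, in which the source of the difficulty is easiest to see.

### 2.1 Model and tuning problem

Write $D=\operatorname{diag}(\eta)$, and let $\rho$ denote the spectral radius. We call $\eta$ *convergent* if $\rho(I-DA)<1$, and *stabilizing* if all eigenvalues of $DA$ have positive real part. Every convergent $\eta$ is stabilizing, and every stabilizing $\eta$ becomes convergent when multiplied by a small enough scalar.

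The input is a rational matrix $A$ and a partition of the coordinates into $k$ groups. We call $A$ **tunable** if some convergent $\eta$ is constant on each group. Unless stated otherwise, each coordinate is its own group. We call $A$ **repelling** if $DA$ has an eigenvalue with negative real part for every $\eta$. In that case, (1) diverges exponentially from almost every initialization, whatever the stepsizes.

In a quadratic zero-sum game, $x$ minimizes and $y$ maximizes $f(z)=\frac12z^THz$, where $z=(x,y)$. GDA is the iteration (1) with
$$A=\Pi H,\qquad \Pi=\operatorname{diag}(I,-I).$$
We write $M_S$ for the principal submatrix of $M$ on the index set $S$, and $\mathbf 1$ for the all-ones vector.

### 2.2 One stepsize per coordinate

**Theorem 1.** *Tunability of quadratic zero-sum games is strongly NP-hard, and it is NP-complete if $y$ is a scalar. Specifically, given a graph with $m\ge2$ vertices and an integer $1\le b\le m$, one can construct in polynomial time a game with $x\in\mathbb R^m$ and $y\in\mathbb R$ such that:*

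*i) if the graph has an independent set of size $b$, then some stepsizes in $[m^{-c},1]$ achieve $\rho(I-DA)\le1-m^{-c}$;*

*ii) otherwise, the game is repelling.*

*The entries of $H$ have numerators and denominators of size at most $m^c$. Here, $c$ is a numerical constant.*

The hardness is therefore not caused by marginal stability or by exponentially large numbers. Membership in NP follows from an exact criterion.

**Proposition 1.** *A game with $x\in\mathbb R^m$ and $y\in\mathbb R$ is tunable if and only if $H$ has $m$ positive eigenvalues and one negative eigenvalue, and there is a set $S\subseteq[m]$, possibly empty, with*
$$H_S\succ0\qquad\text{and}\qquad\det H_{S\cup\{y\}}<0.$$
*In that case three stepsize values suffice: a large one for $x_S$, an intermediate one for $y$, and a small one for the remaining coordinates.*

The choice $S=\emptyset$ gives the strict local minimax points, and $S=[m]$ gives the strict local maximin points. These are easy to recognize. The difficulty lies with the sets in between.

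**The hard games:** Let $C\in\mathbb R^{m\times m}$ be symmetric positive definite, and define
$$w(S)=\mathbf 1^TC_S^{-1}\mathbf 1,\qquad w(\emptyset)=0.$$
Let $1\le b\le w([m])$, and let $N\ge2$ be an upper bound on $m$, $b$, $\|C\|$, and $\|C^{-1}\|$. Consider
$$f(x,y)=\frac12x^TCx+\frac{y^2}{2\epsilon}-\frac{(\mathbf 1^Tx+y)^2}{2T},\qquad \epsilon=N^{-9},\quad T=b+\frac\epsilon2. \tag{2}$$
Let $\eta_0$ be the stepsize of $y$, and set $\kappa=N^{60}$. We have not optimized the exponents.

**Proposition 2.** *The game (2) has the following properties.*

*i) Suppose that $w(S)=b$, that $\eta_j\ge\kappa\eta_0$ for $j\in S$, and that $\eta_j\le\eta_0/\kappa$ for $j\in[m]\setminus S$. Then all eigenvalues of $DA$ have real part at least $N^{-14}\eta_{\min}$.*

*ii) Suppose that $DA$ has no eigenvalue with negative real part. Then, for some $\omega>0$, the set $S=\{j\in[m]:\eta_j\ge\omega\}$ obeys $|w(S)-b|<1/N$.*

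**Intuition for Proposition 2:** Take $C=\operatorname{diag}(1/a_1,\dots,1/a_m)$, so that $w(S)=\sum_{j\in S}a_j$. At frequency $\omega$, the minimizing player's response is the sum
$$W(i\omega)=\sum_{j=1}^m\frac{a_j}{1+i\omega a_j/\eta_j}.$$
As $\omega$ passes $\eta_j/a_j$, the real part of the $j$-th term drops from $a_j$ to zero, and its imaginary part has a dip. The stepsize $\eta_j$ shifts this transition along the frequency axis.

Stability requires a frequency at which $W(i\omega)$ is very close to the real number $b$. All dips have the same sign, so they cannot cancel. Hence no term is in transition at that frequency, and $b$ must be close to a subset sum.

**The set of convergent stepsizes can have exponentially many components:** Let $m$ be even, and take $C=I$, $b=m/2$, and $N=m$. By part ii), in every convergent $\eta$ exactly $m/2$ coordinates of $x$ are strictly faster than the others. This set of coordinates is locally constant in $\eta$, and by part i) every such set occurs. Thus the convergent stepsizes form at least $\binom m{m/2}$ connected components.

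### 2.3 One stepsize per layer

In practice, stepsizes are shared within a few groups of parameters. Let $L$ be the bit length of the input. The exponential time hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{\delta v})$.

**Theorem 2.** *For any matrix $A$ with $k$ groups, tunability can be decided in time $n^{O(k)}L^{O(1)}$. Under ETH, there is a $c>0$ such that, for every sufficiently large fixed $k$, it cannot be decided in time $O(L^{ck})$. This holds even for zero-sum games in which $y$ is a scalar and forms its own group.*

The upper bound is a direct application of real algebraic geometry. The lower bound shows that the exponential cost in the number of stepsizes, familiar from grid search, persists when the Hessian is known exactly.

## 3 Stepsizes for learning a Nash equilibrium

The hard equilibria of the previous section are not Nash equilibria, since a strongly convex-concave quadratic game is stable for all stepsize ratios. In this section, we show that in general-sum games the problem is hard for Nash equilibria as well.

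**Game model:** There are $n$ players. Player $j$ chooses $z_j\in\mathbb R$ and has loss
$$\tfrac12z_j^2+z_j\sum_{l\ne j}A_{jl}z_l,$$
where $A$ is invertible and has unit diagonal. Each loss is strongly convex in the player's own action, and the origin is the unique Nash equilibrium. Gradient play with individual stepsizes is the iteration (1).

**Complexity class:** The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding whether a system of polynomial equations and inequalities has a real solution. It lies between NP and PSPACE.

**Theorem 3.** *Tunability is in $\exists\mathbb R$ for all matrices and partitions. It is $\exists\mathbb R$-complete for the games above, with one stepsize per player.*

The same construction gives a bound that needs no complexity assumption.

**Theorem 4.** *There is a $c>0$ such that, for all large $n$, there is a tunable $n$-player game of the above form in which every convergent $\eta$ obeys*
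$$\frac{\eta_{\max}}{\eta_{\min}}\ge2^{2^{cn}}\qquad\text{and}\qquad\rho(I-DA)\ge1-2^{-2^{cn}}.$$
*The entries of $A$ have numerators and denominators bounded by a polynomial in $n$.*

In these games, no convergent stepsize vector can be written as a list of fractions with polynomially many digits.

**Intuition for the construction:** Three players form a game that is unstable for all stepsizes, but that can be tuned arbitrarily close to a neutral oscillation. The other players form a feed-forward network that listens to this oscillation and feeds it back. Their stepsizes determine phase shifts in the network. The feedback damps the oscillation only if these phases very nearly solve a prescribed system of quadratic equations.

**Zero-sum games with shared stepsizes:** Consider GDA on $f(x,y)=\frac12(x-y)^TA(x+y)$, where $x_j$ and $y_j$ share the stepsize $\eta_j$. Then $x+y$ follows (1) with the matrix $A$, and $x-y$ follows (1) with $A^T$. Since $DA$ and $DA^T$ have the same eigenvalues, tunability is also $\exists\mathbb R$-complete for zero-sum games with groups $\{x_j,y_j\}$.

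## 4 Stepsizes for off-policy temporal-difference learning

Consider TD(0) with features $\phi(s)\in\mathbb R^n$, discount factor $\gamma$, and one stepsize per feature. States are sampled from the stationary distribution $\xi$ of a behavior policy, and transitions are importance weighted to match a target policy $\pi$. Around its fixed point, the expected update is (1) with the matrix
$$A_{\rm TD}=\sum_s\xi(s)\,\phi(s)\big(\phi(s)-\gamma\,\mathbb E_\pi[\phi(s')\mid s]\big)^T.$$

**Proposition 3.** *Fix a rational $\gamma\in(0,1)$. For every rational $A\in\mathbb R^{n\times n}$, one can construct in polynomial time an off-policy problem with $3n$ states and $\xi>0$ for which $A_{\rm TD}$ is a positive multiple of $A$.*

Deciding whether per-feature stepsizes can remove off-policy divergence is therefore $\exists\mathbb R$-complete. The lower bounds on running time, stepsize ratio, and rate in Theorems 2 and 4 carry over as well.

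**Scope:** All our results concern stepsizes that are constant over time. They do not cover schedules that change the ratios during training. For zero-sum games with two vector-valued players and no shared stepsizes, we show that the problem is NP-hard and in $\exists\mathbb R$, but we do not determine its exact class.

## Appendix A: Preliminaries

We use one necessary and one sufficient condition for stability. Note that the roots of $\det(sI+DA)$ are the negated eigenvalues of $DA$.

**Lemma 1.** *Let $g$ be a real polynomial of degree $n$ with no root of positive real part. Let $q$ be a real polynomial with $n_-$ roots of negative real part, $n_+$ roots of positive real part, and no other roots. Suppose that $\Phi=g/q$ obeys $\Phi(0)>0$, and set $\nu=n-n_-+n_+$.*

*Then either $\Phi(i\omega)=0$ for some $\omega>0$, or the continuous argument of $\Phi(i\omega)$ goes from $0$ to $\nu\pi/2$ as $\omega$ goes from $0$ to $\infty$. In particular, if $\nu\ge2$, then some $\omega>0$ obeys*
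$$\operatorname{Re}\Phi(i\omega)=0\qquad\text{and}\qquad\operatorname{Im}\Phi(i\omega)\ge0.$$

*Proof.* Suppose that $g$ has no root on the imaginary axis. A negative real root increases the argument of a polynomial by $\pi/2$, and a conjugate pair in the left half-plane increases it by $\pi$. Roots in the right half-plane contribute with the opposite sign. This gives the total $\nu\pi/2$. If $\nu\ge2$, the argument passes through $\pi/2$. ∎

**Lemma 2.** *Split the coordinates into ordered blocks, each belonging to one player. Suppose that $H=U^T\Pi\Delta U$, where $U$ is block upper triangular with identity diagonal blocks, and $\Delta$ is block diagonal and symmetric positive definite. Suppose that $\eta_j\ge25\|U-I\|_F^2\,\eta_l$ whenever $j$ lies in an earlier block than $l$. Then all eigenvalues of $D\Pi H$ have real part at least $\lambda_{\min}(\Delta)\eta_{\min}/2$.*

*Proof.* Write $D^{-1/2}UD^{1/2}=I+E$. The condition on the stepsizes gives $\|E\|\le\|E\|_F\le1/5$. Hence the matrix
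$$M=UD\Pi U^T\Pi=D^{1/2}(I+E)(I+\Pi E^T\Pi)D^{1/2}$$
has symmetric part at least $(1-\frac25-\frac1{25})D\succeq D/2$. Since $U(D\Pi H)U^{-1}=M\Delta$, the matrix $D\Pi H$ is similar to $\Delta^{1/2}M\Delta^{1/2}$. The symmetric part of the latter is at least $\frac12\lambda_{\min}(\Delta)\eta_{\min}I$, which bounds the real parts of its eigenvalues. ∎

## Appendix B: Proof of Proposition 1

Write $H=\begin{pmatrix}P&p\\p^T&p_0\end{pmatrix}$.

**Sufficiency:** Apply block Gaussian elimination in the order $S$, $y$, $[m]\setminus S$, omitting empty blocks. The first pivot is positive definite and the second is negative. Since $H$ has $m$ positive eigenvalues, the third pivot is positive definite. Lemma 2 now applies with three stepsize values.

**Necessity:** We use the following lemma.

**Lemma 3.** *Let $P$ be real symmetric with all principal minors nonzero, and let $p$ be a real vector. For all $\tau\in[0,\infty)^m$,*
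$$\operatorname{Re}\,p^T(P+i\operatorname{diag}(\tau))^{-1}p\le\max_{S\subseteq[m]}p_S^TP_S^{-1}p_S.$$

Let $\eta$ be stabilizing, and let $D_x$ contain the stepsizes of $x$. The symmetric matrix $H+s\Pi D^{-1}$ is nonsingular for all real $s\ge0$. Thus $H$ has the inertia of $\Pi$, as claimed.

Being stabilizing is an open condition in $H$. Hence there is a $t_0>0$ such that, for all $t\in(0,t_0]$, the vector $\eta$ also stabilizes the matrix $H'$ with blocks $P'=P-tI$ and $p_0'=p_0+t_0$. In particular, $H'$ has the inertia of $\Pi$. For all but finitely many $t$, all principal minors of $P'$ are nonzero. For such $t$, set
$$\Phi(s)=\frac{\det(H'+s\Pi D^{-1})}{\det(P'+sD_x^{-1})}=p_0'-\frac s{\eta_0}-p^T(P'+sD_x^{-1})^{-1}p.$$

By interlacing, $P'$ has at most one negative eigenvalue. If it has none, then $\Phi(0)<0$. If it has one, then $\Phi(0)>0$, and Lemma 1 applies with $\nu=(m+1)-(m-1)+1=3$. The numerator has no imaginary roots, so the argument of $\Phi(i\omega)$ passes through $\pi$. In both cases, $\operatorname{Re}\Phi(i\omega)<0$ for some $\omega\ge0$.

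By Lemma 3, some $S$ obeys $p_0'-p_S^T(P_S')^{-1}p_S<0$. Thus $H'_{S\cup\{y\}}$ has one more negative eigenvalue than $P_S'$. It has at most one, so $P_S'\succ0$, and hence $P_S\succ0$. Now let $t\to0$ along a sequence on which $S$ is constant. This gives $p_0-p_S^TP_S^{-1}p_S\le-t_0<0$, and therefore $\det H_{S\cup\{y\}}<0$. ∎

### B.1 Proof of Lemma 3

Let $V(\tau)=p^T(P+i\operatorname{diag}(\tau))^{-1}p$. With $\tau_j=\tan\varphi_j$, we have $V=p^Tz$, where
$$\big(\operatorname{diag}(\cos\varphi)P+i\operatorname{diag}(\sin\varphi)\big)z=\operatorname{diag}(\cos\varphi)\,p.$$
This system is nonsingular for all $\varphi\in[0,\pi/2]^m$. Indeed, a kernel vector vanishes where $\tau_j=\infty$. On the other coordinates, taking imaginary parts of the quadratic form gives $\sum_j\tau_j|z_j|^2=0$. The vector is then supported on $\{j:\tau_j=0\}$ and lies in the kernel of a principal submatrix of $P$, so it is zero.

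Thus $V$ extends continuously to $[0,\infty]^m$, where $\tau_j=\infty$ deletes coordinate $j$. Its values at the vertices of this cube are the numbers $p_S^TP_S^{-1}p_S$.

Among the maximizers of $\operatorname{Re}V$, choose one for which $F=\{j:0<\tau_j<\infty\}$ is smallest. Suppose that $F\neq\emptyset$. Delete the coordinates with $\tau_j=\infty$, and eliminate those with $\tau_j=0$ by a Schur complement. As a function of $\tau_F$,
$$V=\text{const}+\tilde p^Tz,\qquad(\tilde P+i\operatorname{diag}(\tau_F))z=\tilde p,$$
where $\tilde p$ is real and $\tilde P$ is real symmetric with nonzero principal minors.

Since $\partial V/\partial\tau_j=-iz_j^2$, optimality forces each $z_j$ to be real or purely imaginary. The imaginary part of the linear system reads
$$\tilde P\operatorname{Im}z+\operatorname{diag}(\tau_F)\operatorname{Re}z=0.$$
On $J=\{j:\operatorname{Im}z_j\ne0\}$ this gives $\tilde P_J\operatorname{Im}z_J=0$, so $J$ is empty. The same equation then gives $z=0$, and hence $\tilde p=0$. Thus $V$ does not depend on $\tau_F$, contradicting the minimality of $F$. The maximum is therefore attained at a vertex. ∎

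## Appendix C: Proof of Proposition 2

The Hessian of (2) is $H=\hat C-\mathbf 1\mathbf 1^T/T$, where $\hat C=\operatorname{diag}(C,1/\epsilon)$. It obeys $\|H\|\le N^{10}$.

**Part i):** We eliminate in the order $S$, $y$, $[m]\setminus S$. For an index set $J$, the Schur complement of $H_J$ in $H$ is
$$\hat C/\hat C_J-\frac{vv^T}{T-\mathbf 1^T\hat C_J^{-1}\mathbf 1},\qquad v=\mathbf 1-\hat C_{J^c,J}\hat C_J^{-1}\mathbf 1,$$
provided the denominator is nonzero. This follows by eliminating $J$ and the last coordinate of $\begin{pmatrix}\hat C&\mathbf 1\\\mathbf 1^T&T\end{pmatrix}$ in both orders.

The denominator equals $\epsilon/2$ for $J=S$, and $-\epsilon/2$ for $J=S\cup\{y\}$. Hence $H=U^T\Pi\Delta U$ with diagonal blocks
$$\Delta_1=C_S-\frac{\mathbf 1\mathbf 1^T}T\succeq\frac{\epsilon}{2T}C_S,\qquad\Delta_2=\frac2\epsilon-\frac1\epsilon=\frac1\epsilon,\qquad\Delta_3\succeq C/C_S\succeq\frac IN.$$
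For $\Delta_1$ we used that $\mathbf 1\mathbf 1^T\preceq w(S)C_S$. It follows that $\Delta\succeq N^{-13}I$.

The first block row of $U-I$ is $\Delta_1^{-1}$ times a submatrix of $H$, so its Frobenius norm is at most $\sqrt m\,N^{23}$. The Schur complement of $H_S$ has norm at most $N^{10}+N^{33}\le N^{34}$, so the second block row has norm at most $\epsilon N^{34}=N^{25}$. Thus $25\|U-I\|_F^2\le25N^{52}\le\kappa$, and Lemma 2 gives the claim.

**Part ii):** Let $W(s)=\mathbf 1^T(C+sD_x^{-1})^{-1}\mathbf 1$. By the matrix determinant lemma, $\det(sI+DA)$ is a nonzero constant times $q(s)\Phi(s)$, where
$$q(s)=\det(C+sD_x^{-1})\Big(1-\frac{\epsilon s}{\eta_0}\Big),\qquad\Phi(s)=W(s)+\frac{\epsilon}{1-\epsilon s/\eta_0}-T.$$
The polynomial $q$ has $m$ negative roots and one positive root. Moreover, $\Phi(0)=w([m])-b+\epsilon/2>0$. Lemma 1 applies with $\nu=2$ and yields an $\omega>0$ with $\operatorname{Re}\Phi(i\omega)=0\le\operatorname{Im}\Phi(i\omega)$.

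On the imaginary axis, the middle term of $\Phi$ lies on the circle with center and radius $\epsilon/2$. Therefore $W=W(i\omega)$ obeys
$$|\operatorname{Re}W-b|\le\epsilon/2,\qquad-\operatorname{Im}W\le\epsilon/2. \tag{3}$$

Set $\tau_j=\omega/\eta_j$, and define $z=(C+i\operatorname{diag}(\tau))^{-1}\mathbf 1$ and $r=\mathbf 1-Cz=i\operatorname{diag}(\tau)z$. Then $W=z^*(C-i\operatorname{diag}(\tau))z$. With $S=\{j:\tau_j\le1\}$, we get
$$\sum_{j\in S}|r_j|^2+\sum_{j\notin S}|z_j|^2\le\sum_j\tau_j|z_j|^2=-\operatorname{Im}W\le\epsilon/2. \tag{4}$$

Let $z'$ be $C_S^{-1}\mathbf 1$ padded with zeros, and let $r'=\mathbf 1-Cz'$. Then $z'$ vanishes outside $S$, $r'$ vanishes on $S$, and
$$W-w(S)=\mathbf 1^Tz-\mathbf 1^Tz'=r'^Tz-z'^Tr.$$
We also have $\|z'\|^2+\|r'\|^2\le m\big(N^2+(1+N^2)^2\big)\le2N^5$. By (4) and the Cauchy–Schwarz inequality, $|W-w(S)|\le\sqrt{N^5\epsilon}=N^{-2}$. Together with (3), this gives $|w(S)-b|\le N^{-2}+\epsilon/2<1/N$. ∎

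## Appendix D: Proofs of Theorems 1 and 2

### D.1 Proof of Theorem 1

For scalar $y$, the set $S$ in Proposition 1 is a certificate that can be checked by Gaussian elimination. This proves membership in NP.

For hardness, let $E$ be the adjacency matrix of the graph. Use the game (2) with $N=2m^2$ and $C=I-E/(2N)$. In the expansion
$$w(S)=\sum_{l\ge0}(2N)^{-l}\,\mathbf 1^TE_S^l\mathbf 1,$$
all terms are nonnegative, and $\|E\|/(2N)\le1/(4m)$. Hence $|S|\le w(S)\le|S|+1/3$. Moreover, $w(S)=|S|$ if $S$ is independent, and $w(S)\ge|S|+1/N$ otherwise.

Thus $|w(S)-b|<1/N$ holds only for independent sets of size $b$. If there is no such set, the game is repelling by Proposition 2 ii).

If $S$ is such a set, give the blocks $S$, $y$, $[m]\setminus S$ the stepsizes $h$, $h/\kappa$, $h/\kappa^2$, where $h=\kappa^{-2}N^{-34}$. By Proposition 2 i), every eigenvalue $\lambda$ of $DA$ has $\operatorname{Re}\lambda\ge h\kappa^{-2}N^{-14}$. It also has $|\lambda|\le hN^{10}$. Therefore
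$$|1-\lambda|^2\le1-2h\kappa^{-2}N^{-14}+h^2N^{20}=1-h\kappa^{-2}N^{-14},$$
which is the claimed rate. ∎

### D.2 Proof of Theorem 2

**Upper bound:** By the Routh–Hurwitz criterion, $\eta$ is stabilizing if and only if the $n$ Hurwitz determinants of $\det(sI+DA)$ are positive. These are polynomials of degree at most $n^2$ in the $k$ stepsizes, and they can be computed by interpolation in time $n^{O(k)}L^{O(1)}$. A system of $r$ polynomial inequalities of degree $d$ in $k$ variables can be decided in time $(rd)^{O(k)}$ times a polynomial in the bit length of the coefficients [Ren92].

**Lower bound:** The standard reduction from 3-SAT to Subset Sum is linear in the number of variables and clauses. By the sparsification lemma [IPZ01], ETH therefore gives a $\delta>0$ such that Subset Sum with $M$ positive integers of $O(M)$ bits cannot be solved in time $O(2^{\delta M})$.

Take such an instance with $M\geq k\geq 3$, total sum $N$, and target $1\le b\le N$. Split the integers into $k-1$ nearly equal parts. List the distinct subset sums of part $g$ as $0=v_{g,0}<v_{g,1}<\cdots$. The instance is solvable if and only if $\sum_gv_{g,l_g}=b$ for some indices $l_g\ge0$.

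Use the game (2) with one coordinate $x_{g,l}$ for every $g$ and $l\ge1$, and with diagonal $C$ having the entries $1/(v_{g,l}-v_{g,l-1})$. For a set of the form $S=\{(g,l):l\le l_g\}$, we have $w(S)=\sum_gv_{g,l_g}$.

Now substitute $x_{g,l}=\kappa^{-l}\tilde x_{g,l}$, and let the variables $\tilde x_{g,\cdot}$ form group $g$. GDA in the new variables with group stepsizes $\tilde\eta_g$ is GDA in the old variables with
$$\eta_{g,l}=\tilde\eta_g\,\kappa^{-2l}.$$
If $\sum_gv_{g,l_g}=b$, then $\tilde\eta_g=\eta_0\kappa^{2l_g+1}$ is stabilizing by Proposition 2 i). Conversely, suppose that some $\tilde\eta$ is stabilizing. Since $\eta_{g,l}$ decreases in $l$, the set in Proposition 2 ii) has the above form. Its value $w(S)$ is an integer within $1/N$ of $b$, so the instance is solvable.

For fixed $k$, the construction time and the input length are at most $\operatorname{poly}(M)\,2^{c_1M/k}$, with a numerical constant $c_1$. An algorithm with running time $O(L^{ck})$ would thus solve Subset Sum in time $\operatorname{poly}(M)(2^{c_1M/k}+2^{c_1cM})$. This contradicts ETH if $k>c_1/\delta$ and $c<\delta/c_1$. ∎

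## Appendix E: Proofs of Theorems 3 and 4

**Networks:** A *filter* is a player with action $\zeta$ and gradient $\zeta-g$. Its *input* $g$ is a linear combination of a source signal and the actions of earlier filters. Its *output* is $2\zeta-g$. If the filter has stepsize $\eta$, its row of the equation $(sI+DA)z=0$ reads $(s+\eta)\zeta=\eta g$. The filter thus multiplies its input by $(\eta-s)/(\eta+s)$.

A *shifter* consists of three filters in series. At $s=i\omega$ its multiplier has modulus one, and we call it the *phase* of the shifter. At $s=i$, every phase is attainable, because a common stepsize $\eta$ gives the angle $-6\arctan(1/\eta)$, which ranges over $(-3\pi,0)$.

A *network* is an ordered list of shifters. The input of each shifter, and the output of the network, are rational linear combinations of the source and the outputs of earlier shifters. The output equals $P$ times the source, where $P$ is a polynomial in the multipliers of the shifters.

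The proofs rest on two lemmas. The first turns a network into a game.

**Lemma 4.** *Every network can be extended by three players to a matrix $A$ with unit diagonal and determinant $1/2$ such that:*

*i) if $\operatorname{Re}P<0$ for some phases, then $A$ is tunable;*

*ii) if $DA$ has no eigenvalue with negative real part, then for some $\omega>0$ the phases at $s=i\omega$ obey $\operatorname{Re}P\le-\frac23\,\omega^2/\eta_{\max}^2$.*

The second turns a system of equations into a network.

**Lemma 5.** *Let $\ell_e,\ell_e'$, $e=1,\dots,E$, be affine functions on $\mathbb R^d$. Suppose that the coefficients of each, including the constant term, are multiples of $1/4$ whose absolute values sum to at most $5$. One can construct in polynomial time a three-layer network with $O(d+E)$ shifters and polynomially bounded weights such that:*

*i) if $t\in[-1,1]^d$ obeys $\ell_e(t)\ell_e'(t)=1$ for all $e$, then $P=-t_d^2$ for some phases;*

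*ii) if some phases give $\operatorname{Re}P<0$, then one of them has distance at least $1$ from $1$, and there is a $t\in[-1,1]^d$ with*
$$\operatorname{Re}P\ge-2t_d^2\qquad\text{and}\qquad|\ell_e(t)\ell_e'(t)-1|\le|t_d|/8\quad\text{for all }e.$$

**A squaring chain:** Consider variables $\alpha_1,\dots,\alpha_J\in[-1,1]$ and the equations
$$(2\alpha_1)\cdot1=1,\qquad(2+\alpha_j)\Big(\frac12-\frac{\alpha_j}4+\alpha_{j+1}\Big)=1\quad\text{for }j<J. \tag{5}$$
The second equation states that $(2+\alpha_j)\alpha_{j+1}=\alpha_j^2/4$. Thus (5) has an exact solution with $\alpha_J>0$.

Suppose instead that (5) holds up to errors of at most $\theta=|\alpha_J|/8$. Then $|\alpha_{j+1}|\le\alpha_j^2/4+\theta$. Since $\theta\le1/8$, induction gives $|\alpha_j|\le2^{-2^{j-1}}+2\theta$. For $j=J$, this implies
$$|\alpha_J|\le2\cdot2^{-2^{J-1}}. \tag{6}$$

**Proof of Theorem 3:** By Lyapunov's theorem, $\eta$ is stabilizing if and only if there are real matrices $R,R'$ such that $X=I+RR^T$ obeys $XDA+A^TDX=I+R'R'^T$. Hence tunability is in $\exists\mathbb R$.

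For hardness, we use two published results.

- It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+x'=x''$, and $xx'=1$ has a solution with all variables in $[1/2,2]$ [AAM22].
- There is a constant $c$ with the following property. If an integer polynomial in $m$ variables, of degree at most four and with $B$-bit coefficients, has no zero in $[-1,1]^m$, then its absolute value on that cube is at least $2^{-B4^{cm^2}}$. This is [Sol91, Theorem 3], in the form of [SŠ24, Theorem 2.2] with $g=1$.

Given such a system, substitute $x=(5+3t)/4$ for each variable. Every equation then takes the form $\ell(t)\ell'(t)=1$ required by Lemma 5, with $\ell'=1$ for the linear equations. Apply the second result to $256$ times the sum of the squared residuals. It yields a polynomially bounded $J$ such that the system is solvable whenever some point of the cube has all residuals at most $2^{-2^{J-1}}$.

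Append the chain (5), with $t_d=\alpha_J$, and construct $A$ by Lemmas 5 and 4. If the system is solvable, then $P=-\alpha_J^2<0$ for some phases, so $A$ is tunable.

Conversely, suppose that $A$ is tunable. By Lemma 4 ii), $\operatorname{Re}P<0$ for some phases. By Lemma 5 ii), some point of the cube has all residuals at most $|\alpha_J|/8$. By (6), this is less than $2^{-2^{J-1}}$, so the system is solvable. ∎

**Proof of Theorem 4:** Apply the construction to the chain (5) alone. This gives a tunable game with $n=\Theta(J)$ players. Its entries are polynomially bounded and have bounded denominators, because the network has constant depth.

Let $\eta$ be convergent. By Lemmas 4 ii) and 5 ii), there are an $\omega>0$ and an $\alpha_J$ obeying (6) with $\omega\le\sqrt3\,\eta_{\max}|\alpha_J|$. At $s=i\omega$, the multiplier of each filter is within $2\omega/\eta_{\min}$ of $1$. Since some phase has distance at least $1$ from $1$, we also have $\eta_{\min}\le6\omega$. Hence
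$$\eta_{\min}/\eta_{\max}\le21\cdot2^{-2^{J-1}}.$$

Convergence also implies $\eta_{\max}\le\operatorname{tr}(DA)<2n$. The product of the eigenvalues of $DA$ is $\frac12\prod_j\eta_j$. Some eigenvalue therefore has modulus at most $2n(\eta_{\min}/\eta_{\max})^{1/n}$, which gives the bound on the spectral radius. Adding decoupled players extends both bounds to all large $n$. ∎

It remains to prove the two lemmas.

### E.1 Proof of Lemma 4

Add players with actions $z_1,z_2,z_3$, and let the source of the network be $z_2-z_3$. Give the new players the gradients
$$z_1-z_2+2z_3-(\text{network output}),\qquad-z_1+z_2-z_3,\qquad\tfrac12z_1-z_2+z_3.$$
The network output does not involve $z_1$, so $A$ has unit diagonal.

Let $G(s)$ be the polynomial $P$ evaluated at the multipliers of the shifters. The block of $A$ belonging to the filters is triangular. Eliminating it gives $\det(sI+DA)=q(s)\Phi(s)$, where $q(s)=\prod_{\text{filters }j}(s+\eta_j)$ and
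$$\Phi(s)=\det\left(sI+\operatorname{diag}(\eta_1,\eta_2,\eta_3)\begin{pmatrix}1&-1-G(s)&2+G(s)\\-1&1&-1\\1/2&-1&1\end{pmatrix}\right).$$
The last matrix has principal minors $-G$, $-G/2$, and $0$ on $\{1,2\}$, $\{1,3\}$, and $\{2,3\}$. Its determinant is $1/2$. Therefore
$$\Phi(s)=s^3+(\eta_1+\eta_2+\eta_3)s^2-\eta_1\Big(\eta_2+\frac{\eta_3}2\Big)G(s)\,s+\frac{\eta_1\eta_2\eta_3}2. \tag{7}$$
Setting $s=0$ shows that $\det A=1/2$.

**Part i):** Fix the stepsizes of the filters so that $\operatorname{Re}G(i)<0$, and set $\eta_1=\mu$ and $\eta_3=2/\mu$. As $\eta_2\to\infty$, the polynomial $\det(sI+DA)/\eta_2$ converges coefficientwise to
$$g_\mu(s)=q(s)\big(s^2+1-\mu sG(s)\big).$$
This polynomial is monic of degree $n-1$, because $qG$ is a polynomial of degree at most $\deg q$.

At $\mu=0$, its roots are the negative roots of $q$ and the simple roots $\pm i$. The latter move to $\pm i+\mu G(\pm i)/2+O(\mu^2)$. We can thus fix a small $\mu>0$ for which all roots of $g_\mu$ have negative real part.

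As $\eta_2\to\infty$, $n-1$ roots of $\det(sI+DA)$ converge to the roots of $g_\mu$. The sum of all $n$ roots is $-\operatorname{tr}(DA)$, which tends to $-\infty$. Hence the remaining root also has negative real part for large $\eta_2$.

**Part ii):** Lemma 1 applies with $\nu=3$. It gives an $\omega>0$ with $\operatorname{Im}\Phi(i\omega)\ge0$. By (7), this reads
$$-\omega^3-\eta_1(\eta_2+\eta_3/2)\,\omega\operatorname{Re}G(i\omega)\ge0,$$
which implies the claim. ∎

### E.2 Proof of Lemma 5

**Construction:** The first layer has phases $u=(u_0,\dots,u_{2d})$. Set $X_j(u)=(u_{2j-1}+u_{2j})/2$, and write $\langle\alpha,\beta\rangle=\operatorname{Re}(\alpha\bar\beta)$ for complex numbers. Consider the following $K=1+d+E$ pairs $(F_l,F_l')$ of affine functions of $u$:
$$(1,u_0),\qquad(X_j,u_0),\qquad\big(\ell_e(X)+u_0,\ \ell_e'(X)-u_0\big).$$
Let $a_l=(F_l+F_l')/2$ and $b_l=(F_l-F_l')/2$, so that $|a_l|^2-|b_l|^2=\langle F_l,F_l'\rangle$. The coefficients of $a_l$ and of $b_l$ are real, and their absolute values sum to at most $6$.

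The second layer has phases $w_l,w_l'$, and the third has phases $v=(v_0,\dots,v_{2d})$. With $M=10^{10}$, define
$$B_l=a_l(u)a_l(v)+b_l(u)b_l(v)-w_l\,a_l(u)b_l(v)-w_l'\,b_l(u)a_l(v),$$
$$P=-X_d(u)X_d(v)+M\sum_lB_l+110MK\sum_j(1-u_jv_j).$$

This polynomial is computed by a network that uses each shifter once. Feed the source to each $u_j$. Feed $a_l(u)$ times the source to $w_l$, and $b_l(u)$ times the source to $w_l'$. Now $P=g+\sum_jv_jg_j$, where $g$ and the $g_j$ are rational linear combinations of $1$, the entries of $u$, and the products $w_la_l(u)$ and $w_l'b_l(u)$. These signals are available, so we can feed $g_j$ times the source to $v_j$ and form the output.

**Part i):** Choose $u_0=i$, $u_{2j-1}=\bar u_{2j}=t_j+i\sqrt{1-t_j^2}$, and $v=\bar u$. Then $X(u)=t$ and all inner products $\langle F_l,F_l'\rangle$ vanish, so $|a_l(u)|=|b_l(u)|$. Choose $w_l$ such that $w_la_l(u)\overline{b_l(u)}\ge0$, and set $w_l'=\bar w_l$. Then every $B_l$ vanishes, and $P=-t_d^2$.

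**Part ii):** For arbitrary phases, define
$$t=\operatorname{Re}X(u)\in[-1,1]^d,\qquad r=\max_l|\langle F_l(u),F_l'(u)\rangle|,\qquad\delta=\|u-\bar v\|_2.$$

We first bound the residuals of $t$ in terms of $r$. We have $|\operatorname{Re}u_0|\le r$, and hence $|\operatorname{Im}X_j|\,|\operatorname{Im}u_0|\le2r$. This gives $|\operatorname{Im}X_j|\le4r$ if $r\le1/2$, and the same bound is trivial otherwise. Next,
$$\langle\ell_e(X)+u_0,\ell_e'(X)-u_0\rangle=\ell_e(t)\ell_e'(t)-1+\operatorname{Im}\ell_e(X)\operatorname{Im}\ell_e'(X)+\langle\ell_e'(X)-\ell_e(X),u_0\rangle.$$
The product of the imaginary parts has absolute value at most $20r\cdot5$, and the last term has absolute value at most $10r$. Thus
$$|\ell_e(t)\ell_e'(t)-1|\le111r. \tag{8}$$

We now bound $\operatorname{Re}P$ from below, dropping the index $l$. Since $|a(u)-a(\bar v)|\le6\delta$,
$$\operatorname{Re}\big(a(u)a(v)\big)=\tfrac12\big(|a(u)|^2+|a(v)|^2-|a(u)-a(\bar v)|^2\big)\ge\tfrac12\big(|a(u)|^2+|a(v)|^2\big)-18\delta^2,$$
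and likewise for $b$. It follows that
$$\begin{aligned}\operatorname{Re}B&\ge\tfrac12\big(|a(u)|-|b(v)|\big)^2+\tfrac12\big(|b(u)|-|a(v)|\big)^2-36\delta^2\\&\ge\tfrac14\big(|a(u)|-|b(u)|\big)^2-54\delta^2\\&\ge\tfrac1{576}\langle F(u),F'(u)\rangle^2-54\delta^2.\end{aligned}$$
The second inequality uses $\big||b(u)|-|b(v)|\big|\le6\delta$, and the third uses $|a(u)|+|b(u)|\le12$.

For the other two terms of $P$, we have
$$\operatorname{Re}\sum_j(1-u_jv_j)=\frac{\delta^2}2,\qquad|X_d(u)X_d(v)|\le2|X_d(u)|^2+\delta^2\le2t_d^2+32r^2+\delta^2.$$
Adding these bounds gives
$$\operatorname{Re}P\ge\Big(\frac M{576}-32\Big)r^2+(MK-1)\delta^2-2t_d^2\ge2\big(10^6r^2-t_d^2\big).$$

In particular, $\operatorname{Re}P\ge-2t_d^2$. If $\operatorname{Re}P<0$, then $r<|t_d|/1000$, and (8) bounds every residual by $|t_d|/8$. Finally, $|u_0-1|^2\ge2-2r\ge1$. ∎

## Appendix F: Proof of Proposition 3

Choose a positive integer $R$ such that all entries of $Q=(2I-A)/(\gamma R)$ have absolute value at most $1/n$. For each $j\in[n]$, introduce three states $(j,0)$, $(j,+)$, and $(j,-)$, with features $e_j$, $Re_j$, and $-Re_j$. An action selects the next state, and all rewards are zero.

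The behavior policy draws the next state from the distribution
$$\xi(j,0)=\xi_0,\qquad\xi(j,\pm)=\frac{\xi_0}{2R^2},$$
where $\xi_0$ is the normalizing constant. This is also its stationary distribution.

From $(j,0)$, the target policy moves to $(l,\pm)$ with probability $\frac1{2n}\pm\frac12Q_{jl}$. The expected next feature vector is then $R\sum_lQ_{jl}e_l$. From $(j,\pm)$, it moves to a uniformly random state of the form $(l,\pm)$, and the expected next feature vector is zero. Therefore
$$A_{\rm TD}=\xi_0(I-\gamma RQ)+2\cdot\frac{\xi_0}{2R^2}\,R^2I=\xi_0A.\qquad∎$$
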